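\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dbar}{\bar d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{A Capacity Threshold for Transportation Inequalities, Tests, and Posterior Consistency in Hidden Markov Models with Arbitrarily Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

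\begin{abstract}
We determine when inference in a hidden Markov model is possible without any bound on the number of states. Let the hidden chain mix in $L^2$ at rate $\lambda$, and let the emission distributions belong to a regular family with Shannon capacity $c$. If $c<2\log(1/\lambda)$, then the observations satisfy a transportation inequality whose constant does not depend on the number of states, and exponentially powerful tests exist in Ornstein's distance. On a finite alphabet, the posterior distribution is then uniformly consistent. If $c>2\log(1/\lambda)$, then all three conclusions fail. For an alphabet of $q$ letters the threshold is $\lambda^2q=1$. Below it, and under a one-step spectral gap, the minimax rate is $n^{-(2-\alpha)/(4+2\alpha)}$ up to logarithmic factors, where $\alpha=\log q/\log\lambda^{-2}$.
\end{abstract}

\section{Introduction}

Posterior convergence for dependent data is usually proved by constructing tests with exponentially small errors \cite{GV}. For hidden Markov models (HMMs), Wang and Srivastava \cite{WS} proposed to obtain these tests from an $L^1$-transportation cost information inequality for the law of the observations. They work with a known finite state space, and their constant is governed by the mixing of the hidden chain in total variation. The hidden states, however, are often only a modeling device, and their number may be unknown or much larger than the sample size. We ask when the transportation inequality, and the inference built on it, hold uniformly in the number of states.

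The available inequalities do not answer this question. Those of Marton \cite{Ma}, Kontorovich and Ramanan \cite{KR}, Hu \cite{Hu}, and Paulin \cite{Pa} depend on worst-case contraction coefficients or on the total variation mixing time. For a chain on $S$ states with a fixed spectral gap, this time can be of order $\log S$. The inequality of Dedecker and Gou\"ezel \cite{DG} depends on a small set and its return times. A spectral gap alone gives concentration for additive functionals \cite{FJS}, but not for general Lipschitz functions. On the statistical side, Gassiat and Rousseau \cite{GR} study posteriors when the number of states is unknown but bounded, and the prediction bounds of Sharan et al.\ \cite{SKLV} and Han, Jiang, and Wu \cite{HJW} grow with $S$. Estimation of a process in Ornstein's distance $\dbar$ goes back to Ornstein and Weiss \cite{OW}, whose result is not uniform. Csisz\'ar and Talata \cite{CT} obtain rates under continuity assumptions on the conditional probabilities of the observed process.

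Our main contribution is a sharp threshold. If the hidden chain mixes in $L^2$ at rate $\lambda$, then the answer depends on whether the Shannon capacity of the emission family is smaller or larger than $2\log(1/\lambda)$. Below this value, the chain destroys information about its state faster than the observations can supply it. The filter then stays spread out, and we obtain a transportation inequality, tests, and consistent estimators, all uniformly in $S$. No lower bound on the transition or emission probabilities, no forgetting of the filter, and no identifiability is assumed. Above this value, and for every emission family, there are models whose observations are noisy codewords of an error-correcting code. Their transportation constants diverge, and no sample size suffices to distinguish them all from an independent sequence, although they stay a fixed distance away from it. For finite alphabets we also find the minimax exponent below the threshold under a one-step spectral gap.

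Several ideas come from elsewhere. The quantity $2\log(1/\lambda)$ appears in Avez's lower bound for the entropy of a random walk on a group \cite{Av}, and comparing a capacity with a dynamical rate is familiar from control under communication constraints \cite{TM}. We apply the return-time martingale of \cite{DG} to the filter instead of the hidden chain. The converse uses random trellis codes \cite{Fo} on the Ramanujan graphs of \cite{LPS}. Randomly labeled chains that do not mix were used for lower bounds in \cite{SKLV}. The passage from tests to estimators follows Birg\'e \cite{Bi} and Yatracos \cite{Ya}.

Section \ref{sec:setup} defines the model class and recalls the facts about transportation inequalities that we use. Section \ref{sec:main} states the assumptions and the results, and Section \ref{sec:proofs} proves them.

\section{Setup and Background}
\label{sec:setup}

Let $\cY$ be a Polish space and let $\cG$ be a set of probability measures on $\cY$. A parameter $\theta=(S,\pi,Q,g)$ consists of an integer $S\ge1$, a transition matrix $Q$ on $\{1,\dots,S\}$, a positive stationary distribution $\pi$ of $Q$, and emission distributions $g(\cdot\mid x)\in\cG$. The hidden chain $(X_t)$ is stationary with transition matrix $Q$. Given this chain, the $Y_t$ are independent with laws $g(\cdot\mid X_t)$. We write $P_\theta$ for the law of $(Y_t)_{t\ge1}$ and $P^{(n)}_\theta$ for the law of $Y_1^n=(Y_1,\dots,Y_n)$.

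Let $J$ be the orthogonal projection of $L^2(\pi)$ onto the constants. For $K\ge1$ and $0<\lambda<1$, let $\Theta$ be the set of all parameters, with any value of $S$, such that
\begin{equation}\label{eq:mix}
\|Q^k-J\|_{L^2(\pi)\to L^2(\pi)}\le K\lambda^k,\qquad k\ge1 .
\end{equation}
Our model class is $\cH=\cH(\cG,K,\lambda)=\{P_\theta:\theta\in\Theta\}$. For $K=1$, condition \eqref{eq:mix} is the one-step spectral gap condition $\|Q-J\|\le\lambda$.

We denote the Kullback--Leibler divergence by $\KL$ and the R\'enyi divergence of order $p>1$ by $D_p(g\|m)=(p-1)^{-1}\log\int(dg/dm)^p\,dm$. The \emph{capacity} of $\cG$ is
\[
\capa(\cG)=\sup\sum_a\nu_a\KL\Big(g_a\,\Big\|\,\sum_{a'}\nu_{a'}g_{a'}\Big),
\]
where the supremum is over finite families $(g_a)$ in $\cG$ and probability vectors $\nu$. If it is finite, then there is a probability measure $m_1$ with $\KL(g\|m_1)\le\capa(\cG)$ for all $g\in\cG$ \cite{Ke}. The family $\cG_q$ of all distributions on $q$ letters has capacity $\log q$.

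We equip $\cY^n$ with the Hamming metric $d_H$, and all Lipschitz functions are measurable and Lipschitz for $d_H$. Let $W$ be the optimal transportation cost for $d_H$. This cost is bounded and lower semicontinuous, so $W(\mu,\mu')$ is also the supremum of $\int F\,d(\mu-\mu')$ over $1$-Lipschitz $F$.

\begin{definition}
A probability measure $\mu$ on $\cY^n$ belongs to $T_1(C)$ if $W(\mu',\mu)^2\le 2C\KL(\mu'\|\mu)$ for every probability measure $\mu'$.
\end{definition}

\begin{theorem}[Bobkov and G\"otze \cite{BG}]\label{thm:bg}
We have $\mu\in T_1(C)$ if and only if $\EE_\mu e^{u(F-\EE_\mu F)}\le e^{Cu^2/2}$ for all real $u$ and all $1$-Lipschitz $F$. In that case $\mu(F-\EE_\mu F\ge r)\le e^{-r^2/(2C)}$ for $r>0$.
\end{theorem}

Parameters with different numbers of states cannot be compared directly, so we compare the laws of the observations. \emph{Ornstein's distance} between two stationary laws is
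\begin{equation}\label{eq:dbar}
\dbar(P,P')=\sup_n\frac1nW(P^{(n)},P'^{(n)})=\lim_{n\to\infty}\frac1nW(P^{(n)},P'^{(n)}),
\end{equation}
where the second equality follows from superadditivity. It is the smallest fraction of observations that must be changed to turn one process into the other. It therefore controls Lipschitz statistics of every length at once.

\section{Main results}
\label{sec:main}

The positive results use the following assumptions.
\begin{enumerate}[label=$(A_{\arabic*})$]
\item\label{a1} $\capa(\cG)<2\log(1/\lambda)$.
\item\label{a2} $\sup_{g\in\cG}D_{p_0}(g\|m_0)<\infty$ for some $p_0>1$ and some probability measure $m_0$.
\item\label{a3} $\cG$ is totally bounded in total variation.
\end{enumerate}
Assumption \ref{a1} is the threshold condition. Assumptions \ref{a2} and \ref{a3} hold for every finite alphabet, and for Gaussian or Poisson families with parameters in a compact set. For $\cG_q$, Assumption \ref{a1} reads $\lambda^2q<1$. The family $\{N(x,1):|x|\le A\}$ has capacity at most $\frac12\log(1+A^2)$, so it satisfies \ref{a1} when $\lambda^4(1+A^2)<1$.

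\begin{theorem}[Transportation inequality]\label{thm:t1}
Under \ref{a1} and \ref{a2}, there is a constant $C_H$, depending only on $(\cG,K,\lambda)$, such that $P^{(n)}\in T_1(nC_H)$ for all $P\in\cH$ and all $n\ge1$.
\end{theorem}

Let $\cN(\epsilon)$ be the smallest number of closed $\dbar$-balls of radius $\epsilon$, centered in $\cH$, that cover $\cH$.

\begin{theorem}[Testing condition]\label{thm:test}
Under \ref{a1}--\ref{a3}, $\cN(\epsilon)$ is finite for every $\epsilon>0$. There is a constant $C$, depending only on $(\cG,K,\lambda)$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $P_0\in\cH$ and $n\epsilon\ge C$, then there is a test $\phi_n(Y_1^n)$ such that
\[
\EE_{P_0}\phi_n\le\cN(\epsilon/8)\,e^{-n\epsilon^2/(32C_H)},\qquad
\sup_{P\in\cH:\,\dbar(P,P_0)\ge\epsilon}\EE_P(1-\phi_n)\le e^{-n\epsilon^2/(32C_H)} .
\]
\item For all $n$ and $\epsilon$ there is an estimator $\widehat P_n(Y_1^n)$ such that
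\[
\sup_{P\in\cH}\EE_P\,\dbar(\widehat P_n,P)\le3\epsilon+C\sqrt{n^{-1}\log\{2\cN(\epsilon)\}} .
\]
\end{enumerate}
\end{theorem}

The next theorem shows that \ref{a1} is sharp for every emission family.

\begin{theorem}[Converse]\label{thm:conv}
Let $\cG$ be any family with $\capa(\cG)>2\log(1/\lambda)$. Then there are $K\ge1$, $\epsilon_0>0$, $c>0$, and an i.i.d.\ law $P_*\in\cH=\cH(\cG,K,\lambda)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $n$ and every test $\phi_n(Y_1^n)$,
\[
\EE_{P_*}\phi_n+\sup_{P\in\cH:\,\dbar(P,P_*)\ge\epsilon_0}\EE_P(1-\phi_n)\ge1 .
\]
\item For infinitely many $S$, there are $\theta\in\Theta$ with $S$ states and $n\ge1$ such that $P_\theta^{(n)}\notin T_1(cn\log S)$.
\end{enumerate}
One may take $K=1$ if $\capa(\cG)>2\log(1/\lambda)+c_0$, where $c_0$ is an absolute constant.
\end{theorem}

Part (a) says that no test is better than a coin toss, so it also rules out uniformly consistent estimators. The two preceding theorems give a dichotomy for the posterior distribution. For $\cG=\cG_q$, we give the part of $\Theta$ with $S$ states its Euclidean topology and regard $\Theta$ as the disjoint union of these parts.

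\begin{corollary}[Posterior consistency]\label{cor:post}
Let $\cG=\cG_q$. If $\lambda^2q<1$, then for every $K$, every prior $\Pi$ that gives positive mass to each nonempty open subset of $\Theta$, and every $\epsilon>0$,
\begin{equation}\label{eq:post}
\sup_{\theta_0\in\Theta}\EE_{\theta_0}\Pi\{\theta:\dbar(P_\theta,P_{\theta_0})\ge\epsilon\mid Y_1^n\}\longrightarrow0 .
\end{equation}
If $\lambda^2q>1$, then for large $K$ and small $\epsilon$ no prior, and no sequence of priors, satisfies \eqref{eq:post}.
\end{corollary}

Because of the supremum in \eqref{eq:post}, the true number of states may grow arbitrarily fast with $n$. Our last result gives the statistical price of this freedom.

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $q\ge2$, $\lambda^2q<1$, and $\cH=\cH(\cG_q,1,\lambda)$. Put
\[
\alpha=\frac{\log q}{2\log(1/\lambda)}\in(0,1),\qquad\gamma=\frac{2-\alpha}{4+2\alpha}.
\]
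There are $c,C>0$, depending only on $(q,\lambda)$, such that for all large $n$,
\[
c\,n^{-\gamma}(\log n)^{-4}\le\inf_{\widehat P_n}\sup_{P\in\cH}\EE_P\,\dbar(\widehat P_n,P)\le C\,n^{-\gamma}(\log n)^{3/2}.
\]
The infimum is over all estimators whose values are stationary laws.
\end{theorem}

The exponent $\gamma$ tends to $1/2$ as $\lambda\to0$. At the threshold it tends to $1/6$, and not to zero.

In comparison with \cite{KR,Pa,WS}, Theorem \ref{thm:t1} removes the total variation mixing time from the constant, and Theorem \ref{thm:conv} shows when this cannot be done. Three questions remain open. We do not treat the critical case $\capa(\cG)=2\log(1/\lambda)$. The threshold is exact when the prefactor $K$ is arbitrary, but if $K=1$ is imposed we locate it only up to the additive constant $c_0$. Finally, the rate in Theorem \ref{thm:rate} is attained by the estimator of Theorem \ref{thm:test}, and we do not claim it for a posterior distribution.

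\section{Proofs}
\label{sec:proofs}

We write $\cF_t=\sigma(Y_1^t)$ and denote the binary entropy function by $H$. Let $T$ be the adjoint of $Q$ in $L^2(\pi)$. If $X_t$ has density $f$ with respect to $\pi$, then $X_{t+1}$ has density $Tf$. Constants never depend on $S$ or $n$.

\subsection*{Proof of Theorem \ref{thm:t1}}

Fix $\theta\in\Theta$. Let $f_t$ be the density with respect to $\pi$ of the law of $X_t$ given $\cF_t$, so that $f_0=1$. For a $1$-Lipschitz function $F$ on $\cY^n$ and $0\le t\le n$, define
\[
M_t=\EE\{F(Y_1^n)\mid\cF_t\},\qquad G_t=\int F(Y_1^t,y)\,P_\theta^{(n-t)}(dy).
\]
Thus $G_t$ replaces the future by an independent stationary copy. For $t\ge n$, both are equal to $F(Y_1^n)$. We first show that a norm of the filter is a Lyapunov function.

\begin{lemma}\label{lem:drift}
Under \ref{a1} and \ref{a2}, there are $p\in(1,2]$, an integer $L\ge1$, and $B_1,B_2\ge1$, depending only on $(\cG,K,\lambda)$, such that $V_t=\|f_t\|_{L^p(\pi)}$ satisfies, for all $t\ge0$,
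\begin{align}
\EE(V_{t+L}\mid\cF_t)&\le V_t/4+B_1,\qquad \EE V_t\le2B_1,\label{eq:drift}\\
|M_t-G_t|&\le B_2V_t.\label{eq:replace}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Choose the exponent.}
Let $m=(1-\zeta)m_1+\zeta m_0$ with $0<\zeta<1$. For $g\in\cG$ put $l=\log(dg/dm)$. Then $\int l\,dg\le\capa(\cG)-\log(1-\zeta)$ and $\int e^{-l}dg\le1$. By \ref{a2}, $\int e^{(p_0-1)l}dg$ is bounded uniformly in $g$. Taylor's formula therefore gives
\[
D_{1+u}(g\|m)=\frac1u\log\int e^{ul}dg\le\int l\,dg+O(u)\qquad(u\downarrow0),
\]
uniformly in $g$. Taking first $\zeta$ and then $u$ small, we obtain $p\in(1,2]$ and $0\le\beta<2\log(1/\lambda)$ with $D_p(g\|m)\le\beta$ on $\cG$. Put $s=1-1/p$, and let $g(y\mid x)$ denote densities with respect to $m$. Then
\begin{equation}\label{eq:gain}
\|g(\cdot\mid x)\|_{L^p(m)}\le e^{s\beta}.
\end{equation}
The operator $T^k-J$ has norm at most $2$ on $L^1(\pi)$ and at most $K\lambda^k$ on $L^2(\pi)$. By the Riesz--Thorin theorem,
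\begin{equation}\label{eq:loss}
\|T^k-J\|_{L^p(\pi)\to L^p(\pi)}\le2K\lambda^{2sk}.
\end{equation}

\emph{Step 2: Prove \eqref{eq:drift}.}
Define $T_yf=g(y\mid\cdot)\,Tf$, and $T_w=T_{w_k}\cdots T_{w_1}$ for $w\in\cY^k$. Given $\cF_t$, the word $w=Y_{t+1}^{t+k}$ has density $\pi(T_wf_t)$ with respect to $m^k$, and $f_{t+k}=T_wf_t/\pi(T_wf_t)$. For $f\ge0$, the number $T_wf(x)$ is a sum over hidden paths ending at $x$ of the products $\prod_ig(w_i\mid x_i)$. The coefficients are nonnegative, do not depend on $w$, and add up to $T^kf(x)$. Minkowski's inequality and \eqref{eq:gain} give
\[
\int\{T_wf(x)\}^p\,m^k(dw)\le\{e^{s\beta k}\,T^kf(x)\}^p .
\]
By Jensen's inequality, Fubini's theorem, and \eqref{eq:loss},
\begin{equation}\label{eq:kstep}
\EE(V_{t+k}\mid\cF_t)=\int\|T_wf_t\|_p\,m^k(dw)\le e^{s\beta k}\|T^kf_t\|_p
\le e^{s\beta k}+2K(e^\beta\lambda^2)^{sk}\,V_t .
\end{equation}
Since $e^\beta\lambda^2<1$, we can choose $L$ with $2K(e^\beta\lambda^2)^{sL}\le1/4$. The first part of \eqref{eq:drift} follows with $B_1=e^{s\beta L}$. As $T^kf_0=1$, the first inequality in \eqref{eq:kstep} gives $\EE V_k\le B_1$ for $k\le L$. The second part follows by induction.

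\emph{Step 3: Prove \eqref{eq:replace}.}
Fix the first $t$ arguments of $F$, and replace the others by a fixed point of $\cY$, one at a time from left to right. This writes $F(Y_1^t,\cdot)$ as a constant plus $\sum_{j=1}^{n-t}F_j$, where $|F_j|\le1$ and $F_j$ depends only on $y_{t+j}^n$. Given $\cF_t$, the state $X_{t+j}$ has density $T^jf_t$. Hence
\[
|M_t-G_t|\le\sum_{j\ge1}\|T^jf_t-1\|_{L^1(\pi)}\le2K\sum_{j\ge1}\lambda^{2sj}\,V_t.\qedhere
\]
\end{proof}

We now sample the martingale $M_t$ at the times when $V_t$ is small, following the idea of \cite{DG}. Let $\tau_0=0$, and let $\tau_i$ be the first multiple of $L$ after $\tau_{i-1}$ at which $V_t\le4B_1$. By \eqref{eq:drift}, $\EE(V_{t+L}\mid\cF_t)$ is at most $2B_1$ when $V_t\le4B_1$, and at most $V_t/2$ otherwise. Iterating and using Markov's inequality,
\begin{equation}\label{eq:return}
\PP(\tau_i-\tau_{i-1}>jL\mid\cF_{\tau_{i-1}})\le\frac{2B_1\,2^{-(j-1)}}{4B_1}=2^{-j},\qquad j\ge1 .
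\end{equation}
The variables $\Delta_i=M_{\tau_i}-M_{\tau_{i-1}}$ are martingale differences, and $\sum_{i=1}^n\Delta_i=F-\EE F$ because $\tau_n\ge n$. Stationarity and the Lipschitz property give $|G_t-G_{t-1}|\le1$. Together with \eqref{eq:replace}, this yields
\[
|\Delta_i|\le\tau_i-\tau_{i-1}+8B_1B_2 .
\]
Let $u_0=1/(2L)$. By \eqref{eq:return} there is a constant $C'$ such that, for $|u|\le u_0$,
\[
\EE(e^{u\Delta_i}\mid\cF_{\tau_{i-1}})\le1+u^2\,\EE(\Delta_i^2e^{u_0|\Delta_i|}\mid\cF_{\tau_{i-1}})\le e^{C'u^2}.
\]
Hence $\EE e^{u(F-\EE F)}\le e^{C'nu^2}$ for $|u|\le u_0$. For $|u|>u_0$, the bound $|F-\EE F|\le n$ gives $\EE e^{u(F-\EE F)}\le e^{nu^2/u_0}$. Theorem \ref{thm:bg} completes the proof. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:test}}

\emph{Step 1: Compare $\dbar$ with its finite-sample version.}
Taking expectations in \eqref{eq:replace} shows that $W(P^{(n)},P^{(t)}\otimes P^{(n-t)})\le2B_1B_2$ for all $P\in\cH$ and $t\le n$. By iteration, $W(P^{(jn)},(P^{(n)})^{\otimes j})\le2jB_1B_2$. Using product couplings and letting $j\to\infty$ in \eqref{eq:dbar}, we obtain, with $B=4B_1B_2$,
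\begin{equation}\label{eq:finite}
n\dbar(P,P')-B\le W(P^{(n)},P'^{(n)})\le n\dbar(P,P'),\qquad P,P'\in\cH .
\end{equation}
Every $P^{(n)}$ lies in the convex hull of the products of $n$ members of $\cG$. By \ref{a3}, this hull is totally bounded in total variation, and hence for $W$. As $n$ is arbitrary, \eqref{eq:finite} shows that $\cN(\epsilon)<\infty$.

\emph{Step 2: Construct the tests.}
Let $n\epsilon\ge8B$ and let $(P_j)$ be a minimal $\epsilon/8$-net. For each $j$ with $\dbar(P_j,P_0)\ge7\epsilon/8$, use \eqref{eq:finite} to choose a $1$-Lipschitz $F_j$ with $\EE_{P_j}F_j-\EE_{P_0}F_j\ge5n\epsilon/8$. Reject if $F_j-\EE_{P_0}F_j\ge n\epsilon/4$ for one of these $j$. If $\dbar(P,P_0)\ge\epsilon$, then the net point $P_j$ closest to $P$ is among them, and $\EE_PF_j-\EE_{P_0}F_j\ge n\epsilon/2$. Theorems \ref{thm:bg} and \ref{thm:t1} give both bounds in (a).

\emph{Step 3: Construct the estimator.}
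Let $(P_j)$ be a minimal $\epsilon$-net. For each pair $(i,l)$ choose a $1$-Lipschitz $F_{il}$ with $\EE_{P_i}F_{il}-\EE_{P_l}F_{il}\ge n\dbar(P_i,P_l)-B-1$. Let $\widehat P_n$ be a net point $P_j$ that minimizes $\max_{i,l}|F_{il}(Y_1^n)-\EE_{P_j}F_{il}|$. Let $P_{j_*}$ be within $\epsilon$ of $P$, and put $Z=\max_{i,l}|F_{il}(Y_1^n)-\EE_PF_{il}|$. The criterion is at most $Z+n\epsilon$ at $j_*$, and hence also at the minimizer. Therefore
\[
n\dbar(\widehat P_n,P_{j_*})\le2Z+2n\epsilon+B+1 .
\]
Theorem \ref{thm:t1} gives $\EE_PZ\le[2nC_H\log\{2\cN(\epsilon)^2\}]^{1/2}$, and (b) follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:conv}}

Choose finitely many $g_a\in\cG$ and weights $\nu_a>0$ for which the sum defining the capacity exceeds $2\log(1/\lambda)$. Let $m=\sum_a\nu_ag_a$, and let $P_*$ be the i.i.d.\ law with marginal $m$. It belongs to $\cH$ for every $K$. Write $g_a(y)$ for densities with respect to $m$, chosen so that $\sum_a\nu_ag_a(y)=1$ for all $y$. For $0<\zeta<1$, the function $\iota(a,y)=\log\{(1-\zeta)g_a(y)+\zeta\}$ is bounded, and
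\begin{equation}\label{eq:unit}
\sum_a\nu_ae^{\iota(a,y)}=1\quad\text{for all }y,\qquad\int e^{\iota(a,y)}m(dy)=1\quad\text{for all }a .
\end{equation}
Put $\Lambda=2\sup|\iota|$ and $I=\sum_a\nu_a\int\iota(a,y)\,g_a(dy)$. For small $\zeta$ we can fix numbers
\[
2\log(1/\lambda)<h<r_1<r_2<I .
\]
By the prime number theorem for arithmetic progressions, there is an absolute constant $c_0$ such that, for every integer $b\ge1$, some $D\in[4\lambda^{-2b},e^{c_0}\lambda^{-2b}]$ has the property that $D-1$ is a prime congruent to $1$ modulo $4$. Then $b^{-1}\log D\to2\log(1/\lambda)$ as $b\to\infty$. We can therefore fix $b\ge3$, such a $D$, and $\tau\in(1/b,1.1/b)$ with
\begin{equation}\label{eq:choice}
2/\sqrt D\le\lambda^b,\qquad\tau\log D+H(\tau)\le h .
\end{equation}

\emph{Step 1: Construct a directed expander.}
Lubotzky, Phillips, and Sarnak \cite{LPS} construct groups $\Gamma$ of arbitrarily large order $N$, with generating sets $\Sigma$ consisting of $D/2$ pairs of mutually inverse elements, such that the Cayley graph has girth at least a constant times $\log N$ and its adjacency operator has norm at most $2\sqrt{D-1}$ on functions of mean zero. Take $\mathsf a,\mathsf b\in\Sigma$ from different pairs and put $\mathsf t=\mathsf a^2\mathsf b^2$. Consider the directed graph with edges $z\to zs\mathsf t$, $s\in\Sigma$. All its in-degrees and out-degrees equal $D$. Its random walk operator $Q_\Gamma$ is that of the Cayley graph composed with a permutation. Hence $Q_\Gamma$ has norm at most $2/\sqrt D\le\lambda^b$ on functions of mean zero.

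In the free group, the reduced form of $s_1\mathsf t\cdots s_j\mathsf t$ determines $j$ and $s_1,\dots,s_j$. Indeed, it has $j$ runs of $\mathsf a$. A letter $s_i=\mathsf a^{\pm1}$ changes the length of the next such run from $2$ to $3$ or $1$. A letter $s_i=\mathsf b^{\pm1}$ with $i\ge2$ does the same to the preceding run of $\mathsf b$, and every other $s_i$ remains visible. By the girth bound, there is an integer $\ell\asymp\log N$ such that
\begin{equation}\label{eq:girth}
\text{distinct directed walks of lengths $0,\dots,3\ell$ from one vertex end at distinct vertices.}
\end{equation}

\emph{Step 2: Slow the walk down with a clock that mixes.}
Let $\bar A$ be a positive multiple of $b$ and let $0<\eta<1$. Define a Markov chain on $\{0,\dots,\bar A\}$ by setting $A_t=0$ with probability $\eta$, and $A_t=\min(A_{t-1}+1,\bar A)$ otherwise. It forgets its initial state after $\bar A$ steps. Call $\varphi_t=A_t\bmod b$ the \emph{phase}, and call $t$ a \emph{tick} if $\varphi_t=0$. At each step the phase increases by one or returns to zero, so any $b$ consecutive times contain a tick. The stationary probability of a tick is at most $\eta/\{1-(1-\eta)^b\}+(1-\eta)^{\bar A}$. Fix $\eta$ small, and then $\bar A$ large, so that this is less than $\tau$.

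Let $Z_t\in\Gamma$ make one step of $Q_\Gamma$ at each tick and stay in place otherwise. The hidden chain is $X_t=(A_t,Z_t)$. It has $S=(\bar A+1)N$ states, and $\pi$ is the product of the stationary law of the clock and the uniform law. On functions of $A$ alone, $Q^k-J$ vanishes for $k\ge\bar A$. Their orthogonal complement consists of the functions with mean zero in $z$, and it is also invariant under $Q$. For $f$ in this complement, conditioning on the clock gives
\[
\|Q^kf(A_0,\cdot)\|_{L^2(\Gamma)}\le\lambda^{b\lfloor k/b\rfloor}\,\EE\{\|f(A_k,\cdot)\|_{L^2(\Gamma)}\mid A_0\}.
\]
Thus \eqref{eq:mix} holds with $K=\lambda^{-\bar A}$, which does not depend on $N$.

A \emph{track} on an interval of times is a possible value $x=(x_t)$ of $(\varphi_t,Z_t)$ on that interval. A track of length $j$ is \emph{sparse} if it has at most $\tau j$ ticks. It is \emph{simple} if the walk that it traces in $\Gamma$ has distinct vertices, and in this case the $x_t$ are distinct. The phases are determined by the first phase and the set of ticks. By \eqref{eq:choice}, the number of sparse tracks of length $j$ with a given first vertex, or with a given last vertex, is at most
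\begin{equation}\label{eq:count}
b\,e^{jH(\tau)}D^{\tau j}\le b\,e^{hj}.
\end{equation}

Choose labels $\omega(\varphi,z)$ independently with law $\nu$. Let $P_\omega\in\cH$ be the model that emits from $g_{\omega(\varphi_t,Z_t)}$ at time $t$. The \emph{score} of a track $x$ against $y$ is $\sum_t\iota(\omega(x_t),y_t)$. It is $\Lambda$-Lipschitz in $y$.

\emph{Step 3: Prove (a).}
Let $\Omega$ be the set of labelings for which the mean score per unit time of the true track under $P_\omega$ exceeds $r_2$. Since $Z_t$ is uniform and independent of $\varphi_t$, the law of large numbers gives $\PP(\Omega)\to1$ as $N\to\infty$. Fix $N$ and $\omega\in\Omega$. Let $F_j(y)$ be the largest score against $y$ of a sparse track on $[1,j]$. Under $P_\omega$, the ergodic theorem shows that the true track is eventually sparse, and that $\liminf_j\EE_{P_\omega}F_j/j\ge r_2$. By \eqref{eq:unit} and \eqref{eq:count}, $\EE_{P_*}e^{F_j}\le Nbe^{hj}$, so $\limsup_j\EE_{P_*}F_j/j\le h$. Therefore
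\[
\dbar(P_\omega,P_*)\ge\epsilon_0:=(r_2-h)/\Lambda,\qquad\omega\in\Omega .
\]
Now fix $n$. Once $\ell\ge n$, every track of length $n$ is simple by \eqref{eq:girth}. The average of $P_\omega^{(n)}$ over $\omega$ is then exactly $P_*^{(n)}$. Hence $\sup_{\omega\in\Omega}\EE_{P_\omega}(1-\phi_n)\ge\EE_{P_*}(1-\phi_n)-\PP(\Omega^c)$. Letting $N\to\infty$ proves (a).

\emph{Step 4: Show that the hidden walk can be decoded robustly.}
Take $n=M\ell$, where the fixed integer $M\ge20$ is so large that $Ne^{-(r_1-h)n}\to0$. Let $x$ be a track on $[1,n]$ with walk $z_0,z_1,\dots$, and let $y\in\cY^n$. Call $(x,y)$ \emph{good} for $\omega$ if the following hold.
\begin{enumerate}[label=(\roman*)]
\item The track $x$ is simple, and every directed walk of length $1,\dots,\ell$ from some $z_i$ to some $z_j$ is the piece $z_i,z_{i+1},\dots,z_j$, with $j>i$.
\item On each subinterval of length $\ell$, $x$ is sparse and has score at least $r_2\ell$ against $y$.
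\item Consider sparse simple tracks that avoid all the $z_i$. None of them on $[1,n]$ has score at least $r_1n$ against $y$. None of them on a subinterval of length $\ell$ has score at least $r_1\ell$ against $y$, if it starts at an out-neighbor or ends at an in-neighbor of some $z_i$.
\end{enumerate}
We claim that, when $\omega$ is random, the true track and the observations are good with probability tending to one.

For (i), the pairs with $|i-j|\le2\ell$ are covered by \eqref{eq:girth}. If $j>i+2\ell$, then by \eqref{eq:girth} each value of $z_j$ has probability at most $D^{-2\ell}$ given $z_i$. At most $4D^\ell$ vertices are joined to $z_i$, in either direction, by a walk of length $0,\dots,\ell$. Thus (i) fails with probability at most $4n^2D^{-\ell}$.

For (ii), the clock is finitely dependent with tick frequency below $\tau$. Given a simple true track, the terms of its score are bounded and i.i.d.\ with mean $I>r_2$. By Hoeffding's inequality, each of the at most $n$ subintervals fails with probability exponentially small in $\ell$.

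For (iii), given $(x,y)$, the labels at the unvisited vertices are still independent with law $\nu$. By \eqref{eq:unit} and Markov's inequality, a simple track of length $j$ on those vertices has score at least $r_1j$ with probability at most $e^{-r_1j}$. By \eqref{eq:count}, (iii) fails with probability at most $Nbe^{-(r_1-h)n}+2n^2Dbe^{-(r_1-h)\ell}$. This proves the claim. For large $N$, we fix an $\omega$ for which the probability of a good pair is at least $0.9$.

Suppose that $(x,y)$ and $(x',y')$ are good and that $d_H(y,y')\le(r_2-r_1)\ell/\Lambda$. We show that
\begin{equation}\label{eq:decode}
x'\text{ visits }z_i\text{ whenever }n/(3b)\le i\le2n/(3b).
\end{equation}
On each subinterval of length $\ell$, the track $x'$ is sparse and simple and has score at least $r_1\ell$ against $y$. By (iii), $x'$ visits $\{z_i\}$, and every maximal run of times that it spends outside $\{z_i\}$ is shorter than $\ell$. By (i), two successive vertices of its walk that lie in $\{z_i\}$ must then be joined by a single step $z_i\to z_{i+1}$. So $x'$ follows one contiguous piece of the walk of $x$ for at least $n-2\ell\ge0.9n$ time units. This piece has at least $0.9n/b$ vertices, whereas the whole walk of $x$ has at most $1.1n/b+1$. This proves \eqref{eq:decode} for large $N$.

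\emph{Step 5: Prove (b).}
Call the vertices in \eqref{eq:decode} the \emph{middle} of $x$. A uniformly random set $U\subset\Gamma$ of size $\lfloor N/(2n)\rfloor$ meets the middle of a given good pair with probability at least $1-(1-|U|/N)^{n/(4b)}$, which is bounded away from zero. Hence, for some fixed $U$, the set
\[
E_1=\{y:(x,y)\text{ is good for some $x$ whose middle meets }U\}
\]
has $P_\omega$-probability at least a constant $c_1>0$. The true track meets $U$ with probability at most $n|U|/N\le1/2$. So the set
\[
E_2=\{y:(x,y)\text{ is good for some $x$ that avoids }U\}
\]
has probability at least $0.4$. By \eqref{eq:decode}, these sets are at distance at least $(r_2-r_1)\ell/\Lambda$. Suppose that $P_\omega^{(n)}\in T_1(nC)$. Applying the inequality to the laws conditioned on $E_1$ and on $E_2$, as in \cite{Ma}, gives
\[
(r_2-r_1)\ell/\Lambda\le\sqrt{2nC\log(1/c_1)}+\sqrt{2nC\log(1/0.4)} .
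\]
Since $n=M\ell$ and $\ell\asymp\log S$, the constant $C$ is at least a positive multiple of $\log S$. This proves (b).

Finally, suppose that $\capa(\cG)>2\log(1/\lambda)+c_0$. Take $b=\tau=1$, omit the clock, and let every time be a tick. Then $Q=Q_\Gamma$ satisfies \eqref{eq:mix} with $K=1$, and every track is sparse. Since $\log D<\capa(\cG)$, we can arrange that $\log D\le h<r_1<r_2<I$. The count in \eqref{eq:count} becomes $D^j\le e^{hj}$, and Steps 3--5 apply unchanged. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:post}}

Let $\lambda^2q<1$ and $0<\eta<1/6$. By \eqref{eq:finite}, the map $\theta\mapsto P_\theta$ is continuous for $\dbar$. Take a finite $\eta$-net $(P_{\theta_j})$ of $\cH$. Replacing each emission probability $g$ of $\theta_j$ by $(1-\eta)g+\eta/q$ moves the law by at most $\eta$. So there is a nonempty open set $U_j\subset\Theta$ on which $\dbar(P_\theta,P_{\theta_j})\le2\eta$ and all emission probabilities are at least $\eta/(2q)$. For any $\theta_0$ there is a $j$ such that $\dbar(P_\theta,P_{\theta_0})\le3\eta$ on $U_j$.

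We convert this into a divergence bound as in \cite{PW}. For $\theta\in U_j$, the log likelihood $\log p_\theta(y_1^n)$ is $\log(2q/\eta)$-Lipschitz. By Fano's inequality, applied in each coordinate of an optimal coupling, the entropies of $P_\theta^{(n)}$ and $P_{\theta_0}^{(n)}$ differ by at most $n\{H(3\eta)+3\eta\log q\}$. The divergence is the difference of these entropies plus $(\EE_\theta-\EE_{\theta_0})\log p_\theta$. Hence
\[
\KL(P_{\theta_0}^{(n)}\|P_\theta^{(n)})\le n\delta^2,\qquad\text{where }\delta^2=3\eta\log(2q^2/\eta)+H(3\eta).
\]
The positive part of $\log(p_{\theta_0}/p_\theta)$ has mean at most $n\delta^2+1$. By the inequalities of Jensen and Markov, $\int(p_\theta/p_{\theta_0})\,d\Pi\ge\Pi(U_j)e^{-n\delta}$ outside an event of probability at most $\delta+1/(n\delta)$. Using the test of Theorem \ref{thm:test} and Fubini's theorem, we bound the left side of \eqref{eq:post}, for large $n$, by
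\[
\delta+\frac1{n\delta}+\Big\{\cN(\epsilon/8)+\frac{e^{n\delta}}{\min_j\Pi(U_j)}\Big\}e^{-n\epsilon^2/(32C_H)} .
\]
For small $\eta$ this tends to $\delta$ as $n\to\infty$. Letting $\eta\to0$ proves \eqref{eq:post}.

If $\lambda^2q>1$, let $\phi_n$ be the posterior probability of $\{\theta:\dbar(P_\theta,P_*)\ge\epsilon_0/2\}$. Under \eqref{eq:post} with $\epsilon\le\epsilon_0/2$, both errors of this test would tend to zero, contrary to Theorem \ref{thm:conv}(a). \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:rate}}

Constants in this proof depend only on $(q,\lambda)$. Put $R=T-J$, so that $\|R\|\le\lambda$, and let $E_y$ be multiplication by the emission probability $g(y\mid\cdot)$. For $w\in\cY^j$ define
\[
\kappa_j(w)=\langle1,E_{w_j}R\,E_{w_{j-1}}R\cdots R\,E_{w_1}1\rangle_{L^2(\pi)} .
\]
These are the Boolean cumulants \cite{SW} of the process. The underlying expansion $T=J+R$ is also standard for expander walks \cite{CPT}. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the unweighted norms of an array. The $i$th \emph{unfolding} of $\kappa_j$ is the matrix with entries $\kappa_j(uv)$, where $u\in\cY^i$ and $v\in\cY^{j-i}$. The next lemma does not require a finite state space.

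\begin{lemma}\label{lem:cum}
We have $\|\kappa_j\|_2\le\lambda^{j-1}$, and the singular values of each unfolding of $\kappa_j$ sum to at most $\lambda^{j-1}$. For two models $P$ and $P'$,
\begin{equation}\label{eq:cum}
\dbar(P,P')\le\sum_{j\ge1}\|\kappa_j-\kappa_j'\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_yg(y\mid x)^2\le1$, we have $\sum_y\|E_yf\|^2\le\|f\|^2$. So the vectors $\xi_u=E_{u_i}R\cdots RE_{u_1}1$ satisfy $\sum_u\|\xi_u\|^2\le\lambda^{2(i-1)}$, which gives the first bound. Using adjoints, $\kappa_j(uv)=\langle\xi^*_v,R\xi_u\rangle$ with $\sum_v\|\xi^*_v\|^2\le\lambda^{2(j-i-1)}$. The trace norm of a product is at most the product of the Hilbert--Schmidt norms, which gives the second bound.

The probability of a word is $p(w)=\langle1,E_{w_n}T\cdots TE_{w_1}1\rangle$. Substituting $T=J+R$ expresses it as the sum, over all ways of cutting $w$ into consecutive words, of the product of their cumulants. As formal series in noncommuting letters, this says that $p=(1-\kappa)^{-1}$. Hence $p-p'=p(\kappa-\kappa')p'$, that is,
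\[
P^{(n)}-P'^{(n)}=\sum_{j=1}^n\sum_{t=0}^{n-j}P^{(t)}\otimes(\kappa_j-\kappa_j')\otimes P'^{(n-t-j)} .
\]
The sum of $\kappa_j-\kappa'_j$ over its last letter is zero, because $\sum_yE_y$ is the identity and $\langle1,Rf\rangle=0$. A $1$-Lipschitz function varies by at most one in that letter. Its integral against the term with index $(j,t)$ is thus at most $\|\kappa_j-\kappa_j'\|_1$, and \eqref{eq:cum} follows.
\end{proof}

Put $a=\lambda\sqrt q<1$, $k=\lceil\log n/\log(q\lambda^{-4})\rceil$, and $N=q^k$. The definition of $\gamma$ gives
\begin{equation}\label{eq:balance}
a^{2k}N^{-1/2}\asymp n^{-\gamma}\asymp Nn^{-1/2}.
\end{equation}

\emph{Step 1: Prove the upper bound.}
We use the tensor-train approximation of Oseledets \cite[Theorem 2.2]{Os}. Suppose that each unfolding of an array on $\cY^j$ is within $\eta$ in $\|\cdot\|_2$ of a matrix of rank at most $N$. Then successive singular value truncations produce an array
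\begin{equation}\label{eq:tt}
w\longmapsto A_1(w_1)A_2(w_2)\cdots A_j(w_j)
\end{equation}
within $\eta\sqrt j$ of it, where the matrices $A_i(y)$ have at most $N$ rows and columns. For $i<j$, they are submatrices of matrices with orthonormal columns. The norm of $A_j(y)$ is at most that of the original array. For $\kappa_j$, all the factors therefore have operator norm at most one.

For $j\le2k$, the unfoldings of $\kappa_j$ have rank at most $N$, so we can take $\eta=0$. For $j>2k$, Lemma \ref{lem:cum} shows that the singular values after the $N$th are at most $\lambda^{j-1}/N$ and sum to at most $\lambda^{j-1}$. So we can take $\eta=\lambda^{j-1}N^{-1/2}$. Since $\|\cdot\|_1\le q^{j/2}\|\cdot\|_2$, the total error in $\|\cdot\|_1$ is at most
\[
\lambda^{-1}N^{-1/2}\sum_{j>2k}\sqrt j\,a^j\lesssim\sqrt k\,n^{-\gamma}.
\]
As $\|\kappa_j\|_1\le a^j/\lambda$, we can discard all $j>C_1k$ at a further cost of $n^{-\gamma}$, for a large constant $C_1$. Round the entries of the remaining matrices to a grid of mesh $\zeta=q^{-C_2k}$. Each entry of \eqref{eq:tt} changes by at most $(1+N\zeta)^j-1$, so for large $C_2$ the total cost is again at most $n^{-\gamma}$. There are $O(k^2N^2)$ matrix entries, and thus $\exp\{O(k^3N^2)\}$ possible outcomes. By \eqref{eq:cum}, two models with the same outcome are within $O(\sqrt k\,n^{-\gamma})$ of each other. Hence $\log\cN(C\sqrt k\,n^{-\gamma})\lesssim k^3N^2$ for some $C$. Theorem \ref{thm:test}(b) and \eqref{eq:balance} give the upper bound.

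\emph{Step 2: Construct models for the lower bound.}
We first use a continuous state space. The model writes one bit at an address formed by $k$ observations, hides it among independent decoys, applies a matrix, and reads the result at an address formed by $k$ later observations.

There is an absolute constant $C_0$ such that at least half of the matrices $\sigma\in\{-1,1\}^{N\times N}$ have operator norm at most $C_0\sqrt N$ \cite[Theorem 4.4.5]{Ve}. By Hoeffding's inequality and greedy selection, we can find at least $e^{N^2/8}/2$ of them such that any two differ in at least $N^2/4$ entries. For each selected $\sigma$, let $A_\sigma=\sigma/(C_0\sqrt N)$, with rows and columns indexed by $\cY^k$. Put $\rho=a(1-1/k)$ and $\delta=\lambda/(3k)$. Let $\chi:\cY\to\{-1,0,1\}$ take each of the values $1$ and $-1$ exactly once.

The hidden state is $X=(Y,U^0,\dots,U^k,V^k,\dots,V^0)$, where $Y\in\cY$ is the emitted letter and $U^i,V^i\in\mathbb R^{\cY^i}$. Under $\pi$, the components are independent, $Y$ is uniform, and the others are standard Gaussian. A vector in $\mathbb R^{\cY^{i+1}}$ is viewed as $q$ blocks in $\mathbb R^{\cY^i}$. A \emph{fresh} component is an independent draw from its law under $\pi$. A \emph{noisy copy} of $v$ is $\rho v+(1-\rho^2)^{1/2}\xi$, with $\xi$ fresh. The next state $X'$ is generated by the following rules, with independent randomness in each use.
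\begin{enumerate}[label=(R\arabic*)]
\item With probability $\delta$, $Y'$ has law $\{1+\chi(y)\sgn V^0\}/q$. Otherwise it is fresh.
\item With probability $\delta$, $U'^0$ has density $1+\chi(Y)\sgn u$ with respect to the standard Gaussian law. Otherwise it is fresh.
\item For $0\le i<k$, block $Y$ of $U'^{\,i+1}$ is a noisy copy of $U^i$, and the other blocks are fresh.
\item With probability $\delta$, $V'^k=A_\sigma U^k+(\mathrm{Id}-A_\sigma A_\sigma^\top)^{1/2}\xi$, with $\xi$ fresh. Otherwise it is fresh.
\item For $0\le i<k$, $V'^{\,i}$ is a noisy copy of block $Y'$ of $V^{i+1}$.
\end{enumerate}
The kernel $Q$ is a mixture of eight kernels, according to the choices in (R1), (R2), and (R4). Each of them preserves $\pi$. Indeed, under $\pi$ the letter $Y'$ is uniform and independent of all the old components except $V^0$. Given $(Y,Y',U'^0)$, the outputs of (R3)--(R5) are independent standard Gaussian vectors. Finally, $U'^0$ is independent of $Y'$, and it is standard Gaussian after averaging over $Y$.

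Let $Q_0$ be the kernel in which all three choices are fresh. It is the tensor product of a kernel from $(Y,U)$ to $U'$ and a kernel from $V$ to $(Y',V')$. Let $\Xi_y$ collect the blocks with index $y$ of $U'^1,\dots,U'^k$. For a function $f(U')$ of mean zero, put $f_y=\EE_\pi(f\mid\Xi_y)$. The $\Xi_y$ are independent, so $\sum_y\|f_y\|^2\le\|f\|^2$. Given $(Y,U)$, only $\Xi_Y$ is not fresh. The Gaussian noise operator contracts functions of mean zero by the factor $\rho$. Therefore
\[
\|\EE\{f(U')\mid Y,U\}\|^2\le\frac{\rho^2}q\sum_y\|f_y\|^2\le\frac{\rho^2}q\|f\|^2 .
\]
The second kernel obeys the same bound by duality, because $(Y',V'^0,\dots,V'^{\,k-1};V^1,\dots,V^k)$ has the same law as $(Y,U^0,\dots,U^{k-1};U'^1,\dots,U'^k)$ and $V^0$ is not used. Both kernels preserve constants and means, so $\|Q_0-J\|\le\rho/\sqrt q$. It follows that
\[
\|Q-J\|\le\rho/\sqrt q+3\delta=\lambda .
\]

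\emph{Step 3: Compute the law $P_\sigma$ of the observations.}
Follow the variables
\[
U^0_{t+1},\ U^1_{t+2},\ \dots,\ U^k_{t+k+1},\ V^k_{t+k+2},\ \dots,\ V^0_{t+2k+2}.
\]
They are functions of $Y_t^{t+2k+2}$ and of random inputs that first affect the observations at time $t+2k+3$. These inputs are therefore independent of all observations up to time $t+2k+2$. Condition on those observations. Let $u\in\cY^k$ be the address formed by $Y_{t+1}^{t+k}$ in (R3), and let $v\in\cY^k$ be the address formed by $Y_{t+k+3}^{t+2k+2}$ in (R5). With probability $1-\delta$, the last variable in the list is standard Gaussian. With probability $\delta$, it equals $rU_{t+1}^0+(1-r^2)^{1/2}\xi$, where $r=\rho^{2k}A_\sigma(v,u)$ and $\xi$ is an independent standard Gaussian variable. The signs of two standard Gaussian variables with correlation $r$ have correlation $\arcsin r/\arcsin1$. By (R1) and (R2),
\begin{equation}\label{eq:law}
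P_\sigma(Y_{t+2k+3}=y\mid\text{past})=\frac{1+\epsilon\,\sigma_{vu}\,\chi(Y_t)\chi(y)}q,\qquad
\epsilon=\frac{\delta^3}{\arcsin1}\arcsin\frac{\rho^{2k}}{C_0\sqrt N}.
\end{equation}
By \eqref{eq:balance}, $\epsilon\asymp k^{-3}n^{-\gamma}$.

\emph{Step 4: Apply Fano's inequality.}
By \eqref{eq:law} and stationarity, the conditional probabilities given any finite past lie between $(1-\epsilon)/q$ and $(1+\epsilon)/q$. So the divergence of $P_\sigma^{(n)}$ from the uniform law is at most $n\epsilon^2\asymp k^{-6}N^2$. For two selected matrices $\sigma\ne\sigma'$, let
\[
\psi_t=(\sigma_{vu}-\sigma'_{vu})\,\chi(Y_t)\chi(Y_{t+2k+3}).
\]
By \eqref{eq:law}, $\EE_{\sigma'}\psi_t\le0$, while
\[
\EE_\sigma\psi_t=\frac{4\epsilon}q\,P_\sigma\{\sigma_{vu}\ne\sigma'_{vu},\ \chi(Y_t)\ne0\}\ge\frac{2\epsilon}{q^2}(1-\epsilon)^{2k+3}\gtrsim\epsilon .
\]
Sums of consecutive $\psi_t$ are $4(2k+4)$-Lipschitz, so $\dbar(P_\sigma,P_{\sigma'})\gtrsim\epsilon/k$. We have at least $e^{N^2/8}/2$ laws with this separation, and their divergences from one fixed law are $o(N^2)$. By Fano's inequality, every estimator has risk at least a constant times $\epsilon/k\asymp k^{-4}n^{-\gamma}$ at one of them.

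It remains to return to finite state spaces. Take increasing finite partitions of the state space, with cells of positive measure, that determine $Y$ and generate the Borel $\sigma$-field. Let $J_i$ be the corresponding conditional expectations. Then $J_iQJ_i$ is a transition matrix on the cells that satisfies \eqref{eq:mix} with $K=1$, so it defines a member of $\cH$. Since $J_iRJ_i\to R$ strongly, each of its cumulants converges to that of $P_\sigma$. By the bound $\|\kappa_j\|_1\le a^j/\lambda$, dominated convergence, and \eqref{eq:cum}, these models converge to $P_\sigma$ in $\dbar$. For fixed $n$, their $n$-dimensional marginals then converge in total variation. The lower bound therefore holds over $\cH$. \hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem{Av} A. Avez. Croissance des groupes de type fini et fonctions harmoniques. In \emph{Th\'eorie ergodique}, Lecture Notes in Math.\ 532. Springer, 1976.
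\bibitem{Bi} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 1983.
\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{CPT} G. Cohen, N. Peri, and A. Ta-Shma. Expander random walks: a Fourier-analytic approach. \emph{STOC}, 2021.
\bibitem{CT} I. Csisz\'ar and Z. Talata. On rate of convergence of statistical estimation of stationary ergodic processes. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{DG} J. Dedecker and S. Gou\"ezel. Subgaussian concentration inequalities for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{FJS} J. Fan, B. Jiang, and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22, 2021.
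\bibitem{Fo} G. D. Forney. Convolutional codes II: maximum-likelihood decoding. \emph{Inform. Control} 25, 1974.
\bibitem{GR} E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. \emph{Bernoulli} 20, 2014.
\bibitem{GV} S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. \emph{Ann. Statist.} 35, 2007.
\bibitem{HJW} Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
\bibitem{Hu} S. Hu. Transportation inequalities for hidden Markov chains and applications. \emph{Sci. China Math.} 54, 2011.
\bibitem{Ke} J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. \emph{Indag. Math.} 36, 1974.
\bibitem{KR} L. Kontorovich and K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. \emph{Ann. Probab.} 36, 2008.
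\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 1988.
\bibitem{Ma} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.
\bibitem{OW} D. Ornstein and B. Weiss. How sampling reveals a process. \emph{Ann. Probab.} 18, 1990.
\bibitem{Os} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{Pa} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem{SW} R. Speicher and R. Woroudi. Boolean convolution. In \emph{Free Probability Theory}, Fields Inst.\ Commun.\ 12, 1997.
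\bibitem{TM} S. Tatikonda and S. Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WS} C. Wang and S. Srivastava. Asymptotic normality of the posterior distributions in a class of hidden Markov models. arXiv:2105.14394, 2021.
\bibitem{Ya} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\end{thebibliography}

\end{document}
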